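\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ly}{\mathcal{H}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hV}{\widehat{V}}

\title{Global convergence of a restarted low rank ODE\\ for spectral clustering stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of the spectral clustering of a graph with $n$ vertices into $k$ clusters can be measured by the smallest perturbation of the weights that closes the $k$-th spectral gap of the Laplacian. The main step in its computation is to minimize the gap over perturbations of a given size. Guglielmi and Sicilia proposed a rank-4 ODE for this step. They proved its local convergence to strong minima, under a diffeomorphism assumption and without enforcing non-negative weights. We construct a different rank-4 ODE, with $4n$ unknowns, that keeps the weights non-negative and has a Lyapunov function. Given a tolerance $\tau>0$ and parameters chosen accordingly, we prove that for every graph and every admissible starting perturbation, after finitely many restarts, the method converges to a first-order stationary point of the constrained problem, unless it meets an admissible perturbation with gap below $\tau$. No restart is needed if the $k$-th gap and its two neighbours remain at least $\tau$. Convergence is exponential near a strong local minimum on the ball with simple eigenvalues and gap above $\tau$. We also give a discrete rank-4 method, with no parameters to tune, that decreases the gap at each step and either converges to a stationary point or meets arbitrarily small gaps.
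\end{abstract}

\section{Introduction}

Spectral clustering divides the vertices of a weighted graph into $k$ groups by means of the eigenvectors of the $k$ smallest eigenvalues of its Laplacian. The outcome is ambiguous when the $k$-th and $(k+1)$-st eigenvalues coincide. For this reason Andreotti, Edelmann, Guglielmi and Lubich \cite{AEGL} proposed to measure its stability by the distance to the nearest graph, with the same edges and non-negative weights, for which this happens. Guglielmi and Sicilia \cite{GS} studied the variant in which the distance is taken between the weight matrices. It is computed by an \textit{inner iteration}, which minimizes the spectral gap over perturbations of size $\varepsilon$, and an \textit{outer iteration}, which adjusts $\varepsilon$.

The main contribution of \cite{GS} is an ODE on the manifold of rank-4 matrices that performs the \textit{inner iteration} with $4n+16$ unknowns, however many edges there are. Under non-degeneracy conditions it has the same stationary points as the full gradient system \cite[Theorem 4.3]{GS}, and it converges exponentially when it is started close to a strong local minimum \cite[Theorem 4.5]{GS}. This convergence theorem has three limitations. It is local. It assumes that the projection onto the pattern of the graph is a diffeomorphism on the rank-4 manifold, which fails as soon as one entry is missing from the pattern (Remark \ref{rem_diffeo}). Finally, it ignores the sign of the weights, so that one has to return to the full system when a weight becomes negative.

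The convergence results for the related rank-1 ODE of \cite{GLS} and the rank-adaptive structured ODE of \cite{GS2} are also local, a drawback recalled recently in \cite[Section 2.1]{GGPS}. Another approach to structured nearness problems is variable projection \cite{UM}, with its regularized form, the Riemann-Oracle \cite{GNNP}: one fixes the candidate eigenvectors, eliminates the perturbation and optimizes over the vectors. It has been applied to multiple eigenvalues in \cite{NNP,LSS}; see \cite{NP} for a survey of both approaches. As far as we know, these methods do not control the position of the coalescing eigenvalues in the ordered spectrum, which here is the number of clusters.

In this paper we remove the three limitations by changing the equation, with the same memory requirement. From \cite{GNNP} we take the idea of penalizing the eigenvector residuals. The key observation is that a vector with a small residual cannot pass continuously from one side of an open spectral gap to the other. Hence two vectors suffice to keep track of the $k$-th gap, and a fixed penalization is exact. Our main result, Theorem \ref{thm_global}, holds for every graph and every admissible starting value, with parameters that depend on a tolerance $\tau$. After finitely many restarts the new ODE converges, and the limit is a stationary point of the problem with non-negative weights unless a gap below $\tau$ has been met on the way. The latter event is the one on which the \textit{outer iteration} of \cite{GS} decreases $\varepsilon$. It cannot occur if $\varepsilon$ is below the distance to ambiguity and $\tau$ is small. Exponential convergence near strong local minima (in the sense of Definition \ref{def_stat}, and with gap above $\tau$) is retained, with no assumption on the pattern.

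Global convergence means here convergence from every starting value to a first-order stationary point. We do not claim that the limit is a global minimizer, nor that the equation of \cite{GS} itself converges globally. The results are theoretical and we report no numerical experiments.

Section 2 describes the \textit{inner iteration} and its stationary points. Section 3 introduces the penalized functional. In Section 4 we formulate the rank-4 ODE and prove its convergence. Along this ODE the quantity that decreases is a Lyapunov function, so in Section 5 we add a discrete rank-4 method that decreases the gap itself.

\section{Distance to ambiguity and the \textit{inner iteration}}

Let $\mathscr{E}$ be the edge set of an undirected graph with $n$ vertices and maximum degree $d_{\max}$. Let $\E$ be the space of symmetric $n\times n$ matrices that vanish outside $\mathscr{E}$, and let $W\in\E$ be the weight matrix, with $W\neq0$ and $W\geq 0$ entrywise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm, and $(\cdot)_+$ for the entrywise positive part. The letters $c$ and $C$ denote positive constants that may change from line to line.

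The Laplacian operator on $\E$ and its adjoint on symmetric matrices are
\[
 L(A)=\operatorname{diag}(A\mathbf{1})-A,\qquad L^*(Y)_{ij}=\tfrac12(Y_{ii}+Y_{jj})-Y_{ij}\quad\text{for }(i,j)\in\mathscr{E}.
\]
The Cauchy--Schwarz inequality on each row gives $\|L(A)\|\leq\beta\|A\|$ with $\beta=\sqrt{d_{\max}+1}$. We fix $k\in\{1,\dots,n-1\}$, order the eigenvalues increasingly, and set
\[
 g_i(A)=\lambda_{i+1}(L(A))-\lambda_i(L(A)),\qquad F(A)=g_k(A).
\]
The structured distance to ambiguity of \cite{GS} is
\[
 d_k(W)=\min\{\|A-W\|:\ A\in\E,\ A\geq0,\ F(A)=0\}.
\]
For a fixed $\varepsilon>0$ the admissible matrices form the compact convex set
\[
 \K=\{A\in\E:\ A\geq0,\ \|A-W\|\leq\varepsilon\},\qquad\text{and we put}\quad \Sigma=\{A\in\K:\ \|A-W\|=\varepsilon\}.
\]
For $A\in\K$ the spectrum of $L(A)$ lies in $[0,\Lambda]$, where $\Lambda=\beta(\|W\|+\varepsilon)$. We take as \textit{inner iteration} the minimization of $F$ on $\K$. The minimum is positive exactly when $\varepsilon<d_k(W)$. In that case the minimizers lie on $\Sigma$ by Lemma \ref{lem_stat} below, so they are those sought in \cite{GS}.

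The nearest point projection $\Pi$ onto $\K$ requires only the solution of a scalar equation.

\begin{lem}\label{lem_proj}
Let $H\in\E$. There is $s\in(0,1]$ such that either $(W+sH)_+\in\Sigma$, or $s=1$ and $(W+H)_+\in\K$. For every such $s$ we have $\Pi(W+H)=(W+sH)_+$.
\end{lem}
\begin{proof}
Existence follows by continuity in $s$. Let $A=(W+sH)_+$ and $B\in\K$. Then
\begin{equation}\label{two_ineq}
 \langle W+sH-A,B-A\rangle\leq0,\qquad\text{and}\qquad \langle A-W,B-A\rangle\leq 0\ \text{ if }A\in\Sigma .
\end{equation}
Since $s(W+H-A)=(W+sH-A)+(1-s)(A-W)$, we get $\langle W+H-A,B-A\rangle\leq0$.
\end{proof}

Let $\X$ be the manifold of the matrices $X=(x,y)\in\R^{n\times2}$ with columns of unit norm, and let
\[
 G(X)=L^*(xx^T-yy^T).
\]
We say that $X$ is \emph{associated} with $A$ if $x$ and $y$ are eigenvectors of $L(A)$ for $\lambda_{k+1}$ and $\lambda_k$ respectively. Then $\langle G(X),A\rangle=F(A)$. If both eigenvalues are simple, $G(X)$ is the gradient of $F$ at $A$. The following bound does not need simplicity. It rests on the description of the gap as an unstructured distance \cite[Theorem 3.1]{AEGL}.

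\begin{lem}\label{lem_upper}
Let $q=F^2/2$ and let $\mathcal N$ be the set of symmetric matrices with $\lambda_k=\lambda_{k+1}$. Let $A\in\E$ with $F(A)>0$, and let $X$ be associated with $A$. Then $N=L(A)-\frac12F(A)(xx^T-yy^T)$ is a point of $\mathcal N$ nearest to $L(A)$, and for all $B\in\E$
\[
 q(B)\leq\|L(B)-N\|^2=q(A)+F(A)\langle G(X),B-A\rangle+\|L(B-A)\|^2 .
\]
\end{lem}
\begin{proof}
The spectrum of $N$ is that of $L(A)$ with $\lambda_k$ and $\lambda_{k+1}$ replaced by their mean, so $N\in\mathcal N$. By the Hoffman--Wielandt inequality, $\|L(B)-N'\|^2\geq q(B)$ for all $N'\in\mathcal N$. The identity follows by expanding the square, and for $B=A$ it shows that $N$ is a nearest point.
\end{proof}

\begin{lem}\label{lem_stat}
Let $A\in\K$ with $F(A)>0$, let $X$ be associated with $A$, and let $0<\nu<F(A)/(\varepsilon\|W\|)$. The following are equivalent:
\begin{enumerate}
 \item[(i)] $\langle G(X),B-A\rangle\geq0$ for all $B\in\K$;
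 \item[(ii)] $A\in\Sigma$ and $A=(W-\rho\,G(X))_+$ for some $\rho>0$;
 \item[(iii)] $A=\Pi(W-\nu^{-1}G(X))$.
\end{enumerate}
They hold if $A$ is a local minimizer of $F$ on $\K$.
\end{lem}
\begin{proof}
Write $G=G(X)$. If $A=(W-\rho G)_+$ with $\rho>0$, then $\langle A,A-W+\rho G\rangle=0$. Hence
\begin{equation}\label{homog}
 0<\rho F(A)=\langle W-A,A\rangle\leq\langle W-A,W\rangle\leq\varepsilon\|W\|,
\end{equation}
and so $\rho\nu<1$. Lemma \ref{lem_proj} with $s=\rho\nu$ now shows that (ii) and (iii) are equivalent. Adding the two inequalities \eqref{two_ineq} shows that (ii) implies (i).

Assume (i). Since $W$ satisfies the norm constraint strictly, there is a Lagrange multiplier $\gamma\geq0$, which vanishes unless $A\in\Sigma$, such that $A$ minimizes $\langle G,B\rangle+\frac\gamma2\|B-W\|^2$ over the non-negative $B\in\E$. We have $\gamma\neq0$ because $\langle G,A\rangle>0=\langle G,0\rangle$. This gives (ii) with $\rho=1/\gamma$.

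At a local minimizer, (i) follows from Lemma \ref{lem_upper} applied to $A+t(B-A)$ with $t\downarrow0$.
\end{proof}

\begin{defn}\label{def_stat}
A matrix $A\in\K$ with $F(A)>0$ is a \emph{stationary point} if the conditions of Lemma \ref{lem_stat} hold for some $X$ associated with $A$. A stationary point $A_\star$ is a \emph{strong local minimum} if $\lambda_k$ and $\lambda_{k+1}$ are simple eigenvalues of $L(A_\star)$ and $F(A)\geq F(A_\star)+c\|A-A_\star\|^2$ for all $A\in\Sigma$ close to $A_\star$.
\end{defn}

\begin{rem}
If $A$ is positive on all edges, stationarity says that $E=(A-W)/\varepsilon$ has unit norm and is a negative multiple of $G(X)$. These are the points used by the \textit{outer iteration} in \cite[Lemma 5.1]{GS}, and the growth condition follows from the positive definite Hessian assumed in \cite[Theorem 4.5]{GS}. Points at which $E$ is a positive multiple of $G(X)$ are not local minimizers on $\K$, and we do not consider them.
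\end{rem}

\section{An exact penalization for the \textit{inner iteration}}

In this section we replace the eigenvectors by free unit vectors. The next lemma, a continuation form of the Temple--Kato inequality \cite{Kato}, is what allows us to do so without losing the index $k$.

\begin{lem}\label{lem_temple}
Let $A\in\E$ and a unit vector $x$ depend continuously on a parameter in an interval. Put $\lambda=x^TL(A)x$ and $r_x=L(A)x-\lambda x$, and suppose that $g_i(A)>2\|r_x\|$ throughout. Then $\lambda-\frac12(\lambda_i+\lambda_{i+1})$ never vanishes and hence has constant sign. If the sign is positive, $\lambda_{i+1}\leq\lambda+2\|r_x\|^2/g_i$. If it is negative, $\lambda_i\geq\lambda-2\|r_x\|^2/g_i$.
\end{lem}
\begin{proof}
The matrix $L=L(A)$ has no eigenvalue in $(\lambda_i,\lambda_{i+1})$, so
\[
 0\leq x^T(L-\lambda_iI)(L-\lambda_{i+1}I)x=\|r_x\|^2-(\lambda-\lambda_i)(\lambda_{i+1}-\lambda).
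\]
If $\lambda$ were the midpoint, this would give $\|r_x\|\geq g_i/2$. Above the midpoint we divide by $\lambda-\lambda_i>g_i/2$, and below it by $\lambda_{i+1}-\lambda>g_i/2$.
\end{proof}

We fix a tolerance $\tau\in(0,\Lambda]$ and set
\begin{equation}\label{param}
 \nu=\frac{\tau}{2\varepsilon\|W\|},\qquad \delta=\frac{\tau^2}{16(4\Lambda+\nu\varepsilon^2)}\leq\frac{\tau}{64}.
\end{equation}
For $A\in\E$ and $X=(x,y)\in\X$ we abbreviate $L=L(A)$, $P_x=I-xx^T$, $P_y=I-yy^T$ and
\[
 \lambda=x^TLx,\qquad \mu=y^TLy,\qquad r(A,X)=(r_x,r_y)=(P_xLx,\,P_yLy).
\]
The last three quantities are linear in $A$. We define
\begin{align*}
 J(A)&=F(A)+\frac\nu2\left(\|A-W\|^2-\varepsilon^2\right),\\
 \Phi(A,X)&=\lambda-\mu+\frac1{2\delta}\|r(A,X)\|^2+\frac\nu2\left(\|A-W\|^2-\varepsilon^2\right).
\end{align*}
Thus $J\leq F\leq\Lambda$ on $\K$ and $J=F$ on $\Sigma$. The functional $\Phi$ is strongly convex in $A$, and $\Phi(A,X)=J(A)$ when $X$ is associated with $A$. For $A\in\K$ we have $\lambda-\mu\geq-\Lambda$, and so by \eqref{param}
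\begin{equation}\label{small_res}
 \Phi(A,X)\leq\Lambda\quad\Longrightarrow\quad\|r(A,X)\|\leq\tau/4 .
\end{equation}
On the unit sphere the gradients of $\lambda$ and of $\|r_x\|^2=x^TL^2x-\lambda^2$ are $2r_x$ and $2P_x(L-\lambda I)r_x$. Hence the gradient of $\Phi(A,\cdot)$ on $\X$ is
\begin{equation}\label{gradPhi}
 \nabla_X\Phi=\frac1\delta\Big(P_x\big(L-(\lambda-2\delta)I\big)r_x,\ P_y\big(L-(\mu+2\delta)I\big)r_y\Big).
\end{equation}

\begin{lem}\label{lem_exact}
Consider a continuous path in $\K\times\X$, ending at $(A,X)$, along which $F\geq\tau$ and $\|r\|\leq\tau/4$. Suppose that at its initial point the second component is associated with the first.
\begin{enumerate}
 \item We have $\Phi(A,X)\geq J(A)+\frac1{4\delta}\|r(A,X)\|^2$. If $\Phi(A,X)\leq J(A)$, then $X$ is associated with $A$.
 \item Suppose also that $g_{k-1}\geq\tau$ and $g_{k+1}\geq\tau$ along the path, whenever these gaps are defined. If $\nabla_X\Phi(A,X)=0$, then $X$ is associated with $A$.
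\end{enumerate}
\end{lem}
\begin{proof}
1. Lemma \ref{lem_temple} with $i=k$, applied to $x$ and to $y$, gives
\[
 \lambda_{k+1}\leq\lambda+2\|r_x\|^2/\tau,\qquad \lambda_k\geq\mu-2\|r_y\|^2/\tau .
\]
The first claim follows since $2/\tau\leq1/(4\delta)$. If $\Phi\leq J$, then $r=0$ and $\lambda-\mu\leq F(A)$, which forces $\lambda=\lambda_{k+1}$ and $\mu=\lambda_k$.

2. By \eqref{gradPhi}, the vector $(L-(\lambda-2\delta)I)(L-\lambda I)x$ is a multiple of $x$. Multiplying by $x^T$ shows that the factor is $\|r_x\|^2$. Therefore
\[
 \big(L-(\lambda-\delta)I\big)^2x=(\|r_x\|^2+\delta^2)\,x,
\]
and $x$ is a combination of eigenvectors whose eigenvalues satisfy $|\lambda_i-\lambda|\leq\|r_x\|+2\delta<\tau/2$. By Lemma \ref{lem_temple}, $\lambda$ lies above the midpoint of the $k$-th gap and below that of the $(k+1)$-st, if there is one. Thus $|\lambda_i-\lambda|>\tau/2$ for all $i\neq k+1$, and $x$ is an eigenvector for $\lambda_{k+1}$. The argument for $y$ is the same, with $-\delta$ in place of $\delta$ and with the gaps $k-1$ and $k$.
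\end{proof}

\section{A rank-4 equation with non-negative weights}

\subsection{Construction of the low rank ODE}

For $X=(x,y)\in\X$ and $V=(u,v)\in\R^{n\times2}$ we introduce the symmetric matrix
\[
 Y(X,V)=xx^T-yy^T+\sym(P_xux^T+P_yvy^T),\qquad \sym(M)=\tfrac12(M+M^T),
\]
whose rank is at most 4. It satisfies
\begin{equation}\label{adjoint}
 \langle L^*(Y),B\rangle=\langle G(X),B\rangle+\langle V,r(B,X)\rangle\qquad\text{for all }B\in\E .
\end{equation}
The perturbed weight matrix represented by $(X,V)$ is
\begin{equation}\label{defA}
 A(X,V)=\Pi\big(W-\nu^{-1}L^*(Y(X,V))\big).
\end{equation}
By Lemma \ref{lem_proj} it equals $(W-\rho L^*(Y))_+$ for a scalar $\rho>0$. So it is always admissible, and its entries can be formed when needed without being stored. With $L$, $\lambda$, $\mu$ and $r$ evaluated at $A=A(X,V)$, we consider the ODE
\begin{equation}\label{ode}
 \dot X=-\kappa\,\Gamma(X,V),\qquad \dot V=\Theta(X,V),
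\end{equation}
where
\[
 \Gamma(X,V)=\Big(P_x\big(L-(\lambda-2\delta)I\big)u,\ P_y\big(L-(\mu+2\delta)I\big)v\Big),\qquad \Theta(X,V)=r(A,X)-\delta V .
\]
It has $4n$ unknowns, and its right-hand side requires no eigenvalue computation.

The vector field is tangent to $\X\times\R^{n\times2}$ and locally Lipschitz, because $\Pi$ is non-expansive. We have $\|r_x\|=\|P_x(L-\frac\Lambda2I)x\|\leq\Lambda/2$, and likewise for $r_y$, so $\|r\|<\Lambda$. Hence the compact set
\[
 \Omega=\X\times\{V:\ \|V\|\leq\Lambda/\delta\}
\]
is forward invariant, and solutions starting in it exist for all $t\geq0$. Let $\ell\geq\delta$ be a Lipschitz constant of both $\Gamma$ and $\Theta$ on $\Omega$. It can be chosen in terms of $\beta,\Lambda,\nu,\delta$ alone, since these maps are built from $\Pi$ and multilinear operations. From now on we assume
\begin{equation}\label{kappa}
 0<\kappa\leq\frac1{6\sigma^4},\qquad \sigma=\frac\ell\delta\geq1 .
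\end{equation}
This bound is conservative, and we have not tried to optimize it.

\begin{rem}\label{rem_diffeo}
In \cite{GS} the perturbation is a multiple of $\Pi_{\mathcal S}Y$, where $Y$ has rank 4 and $\Pi_{\mathcal S}$ sets to zero the entries outside $\mathscr E$; here the low rank matrix enters through $L^*$ instead. Theorem 4.5 of \cite{GS} assumes that $\Pi_{\mathcal S}$ is a diffeomorphism from the rank-4 manifold onto its image. Suppose that $(i,j)\notin\mathscr E$, for instance $i=j$ in a graph without loops, and that the range of a symmetric rank-4 matrix $Y$ contains the coordinate vectors $e_i,e_j$. Then $Y+t\sym(e_ie_j^T)$ has rank 4 and the same projection for all small $t$, so the assumption fails. If some row $i$ of the pattern has at most three entries, even the differential is singular at every symmetric $Y$. Indeed, some $w\neq0$ in the range of $Y$ vanishes at those entries, and the tangent vector $\sym(e_iw^T)$ is projected to zero.
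\end{rem}

\subsection{Equilibria and stationary points}

We call the zeros of $(\Gamma,\Theta)$ equilibria, to distinguish them from the stationary points of Definition \ref{def_stat}. Let $\hA(X)$ be the unique minimizer of $\Phi(\cdot,X)$ on $\K$, and let
\[
 \Psi(X)=\Phi(\hA(X),X),\qquad \hV(X)=\delta^{-1}r(\hA(X),X).
\]
Note that $(X,\hV(X))\in\Omega$. The next lemma shows that the second equation in \eqref{ode} performs this minimization in low rank form.

\begin{lem}\label{lem_reduced}
For all $X\in\X$ and $V,V'\in\R^{n\times2}$,
\begin{equation}\label{monotone}
 \langle\Theta(X,V)-\Theta(X,V'),V-V'\rangle\leq-\delta\|V-V'\|^2 .
\end{equation}
The unique zero of $\Theta(X,\cdot)$ is $\hV(X)$, and $A(X,\hV(X))=\hA(X)$. The map $\hV$ is Lipschitz with constant $\sigma$. The function $\Psi$ is of class $C^1$ on $\X$, with $\nabla\Psi(X)=\Gamma(X,\hV(X))$.
\end{lem}
\begin{proof}
Let $A,Y$ and $A',Y'$ correspond to $V$ and $V'$. By \eqref{adjoint} and the monotonicity of the projection $\Pi$,
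\[
 \langle r(A-A',X),V-V'\rangle=\langle L^*(Y-Y'),A-A'\rangle\leq0,
\]
which is \eqref{monotone}. Again by \eqref{adjoint}, the gradient of $\Phi(\cdot,X)$ at $\hA$ is $L^*(Y(X,\hV))+\nu(\hA-W)$. The optimality condition on $\K$ is therefore $\hA=A(X,\hV)$, and so $\Theta(X,\hV)=0$. Inequality \eqref{monotone} gives uniqueness, and also
\[
 \delta\|\hV(X)-\hV(X')\|\leq\|\Theta(X,\hV(X'))-\Theta(X',\hV(X'))\|\leq\ell\|X-X'\|.
\]
Since $\K$ is compact and the minimizer is unique, Danskin's theorem shows that $\Psi$ is $C^1$ with gradient $\nabla_X\Phi(\hA(X),X)$. By \eqref{gradPhi} this is $\Gamma(X,\hV(X))$.
\end{proof}

\begin{prop}\label{prop_stat}
A matrix $A\in\K$ with $F(A)\geq\tau$ is a stationary point if and only if $A=A(X,V)$ for an equilibrium $(X,V)$ of \eqref{ode} such that $X$ is associated with $A$. In this case $V=0$.
\end{prop}
\begin{proof}
Let $X$ be associated with $A=A(X,V)$. Then $r=0$, so $(X,V)$ is an equilibrium exactly when $V=0$. The equation $A=A(X,0)$ is condition (iii) of Lemma \ref{lem_stat}, which applies by the choice of $\nu$ in \eqref{param}.
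\end{proof}

Thus $\nu$ and $\delta$ introduce no error. There may be other equilibria, for example with $x$ an eigenvector for $\lambda_{k+2}$, and we leave them by restarting. To \emph{start from} $B\in\K$ means to choose $X$ associated with $B$ and to set $V=\hV(X)$. By \eqref{monotone}, this $V$ is the exponentially attracting limit of $\dot V=\Theta(X,V)$ with $X$ frozen. Algorithm \ref{alg_ode} restarts when $\Phi-J$ exceeds the size of the vector field,
\[
 S(X,V)=\|\Gamma(X,V)\|+\|\Theta(X,V)\|.
\]

\begin{algorithm}
\caption{Restarted low rank \textit{inner iteration}}\label{alg_ode}
\begin{description}
 \item[Input:] $W$, $k$, $\varepsilon$, the tolerance $\tau$ and any $A_0\in\K$ (for instance $A_0=W$)
 \item[Output:] The curve $A(t)=A(X(t),V(t))$
\end{description}
\begin{algorithmic}[1]
 \State Start from $A_0$ at time $t=0$
 \For{$j=1,2,\dots$}
  \State Integrate \eqref{ode} from $t=j-1$ to $t=j$ and set $A=A(X,V)$
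  \State If $\Phi(A,X)-J(A)>S(X,V)$, start again from $A$
 \EndFor
\end{algorithmic}
\end{algorithm}

The \emph{path} of a run consists of the matrices $A(t)$ together with the segment from $B$ to $\hA(X)$ at each start. It is contained in $\K$.

\subsection{Global convergence of the rank-4 ODE}

Equation \eqref{ode} has a slow and a fast variable. As is customary for singularly perturbed systems \cite{SK} and for descent-ascent methods \cite{LJJ}, we add the tracking error to the reduced functional:
\[
 \Ly(X,V)=\Psi(X)+\frac{e^2}{2\delta},\qquad e=\ell\,\|V-\hV(X)\|.
\]
Write $p=\|\nabla\Psi(X)\|$. On $\Omega$, Lemma \ref{lem_reduced} gives $\|\Gamma-\nabla\Psi\|\leq e$ and $e/\sigma\leq\|\Theta\|\leq e$. Hence
\begin{equation}\label{compare}
 S\leq p+2e,\qquad p+e\leq2\sigma S .
\end{equation}

\begin{lem}\label{lem_lyap}
On $\Omega$ we have $\Phi(A(X,V),X)\leq\Ly(X,V)$. Along every solution of \eqref{ode} in $\Omega$ the function $\Ly$ is Lipschitz in $t$, and
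\[
 \frac{d}{dt}\Ly\leq-\frac\kappa4S^2\qquad\text{for almost all }t .
\]
\end{lem}
\begin{proof}
Fix $(X,V)$. By \eqref{adjoint}, $\Phi(B,X)=\phi(B)+\frac1{2\delta}\|r(B,X)-\delta V\|^2$, where
\[
 \phi(B)=\langle L^*(Y),B\rangle+\frac\nu2\left(\|B-W\|^2-\varepsilon^2\right)-\frac\delta2\|V\|^2 .
\]
By \eqref{defA}, $A=A(X,V)$ minimizes $\phi$ on $\K$. Thus $\phi(A)\leq\phi(\hA)\leq\Psi(X)$, and $\Phi(A,X)\leq\Psi(X)+\|\Theta\|^2/(2\delta)\leq\Ly$.

Along a solution we have $\|\dot X\|\leq\kappa(p+e)$. The function $\hV(X(t))$ is Lipschitz, with derivative of norm at most $\sigma\|\dot X\|$ almost everywhere. Using \eqref{monotone} we obtain
\[
 \frac{d}{dt}\Psi\leq-\kappa p^2+\kappa pe,\qquad \frac{d}{dt}\frac{e^2}{2\delta}\leq-e^2+\kappa\sigma^2e(p+e).
\]
Since $(1+\sigma^2)pe\leq2\sigma^2pe\leq\frac12p^2+2\sigma^4e^2$, condition \eqref{kappa} yields
\[
 \frac{d}{dt}\Ly\leq-\frac\kappa2p^2-(1-3\kappa\sigma^4)e^2\leq-\frac\kappa2p^2-\frac12e^2\leq-\frac\kappa4(p+2e)^2,
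\]
and we conclude by \eqref{compare}.
\end{proof}

We shall use the \L ojasiewicz inequality in the following form. It is obtained from \cite[Theorem 3.1]{BDL} by covering a compact level set with finitely many neighbourhoods.

\begin{quote}
(\L) Let $\psi$ be a continuous semialgebraic function on a closed set, extended by $+\infty$ outside it. Given a compact subset of the domain and $a\in\R$, there are $\theta\in[\frac12,1)$ and $C,\eta>0$ such that $|\psi(z)-a|^\theta\leq C\|\xi\|$ for every $z$ in this subset with $|\psi(z)-a|\leq\eta$ and every Fr\'echet subgradient $\xi$ of $\psi$ at $z$.
\end{quote}

Ordered eigenvalues are semialgebraic, and so are partial minima and derivatives of semialgebraic functions, by the Tarski--Seidenberg theorem \cite{BCR}. In particular (\L) applies to $\Psi$ on $\X$, with $\xi=\nabla\Psi$.

\begin{lem}\label{lem_loj}
For every $a\in\R$ there are $\theta\in[\frac12,1)$ and $C,\eta>0$ such that $|\Ly-a|^\theta\leq CS$ at all points of $\Omega$ where $|\Ly-a|\leq\eta$.
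\end{lem}
\begin{proof}
Let (\L) hold for $\Psi$ when $|\Psi-a|\leq2\eta$. If $e^2/(2\delta)>\eta$, then $S$ is bounded away from zero by \eqref{compare} and the claim is clear. Otherwise $|\Psi-a|\leq2\eta$. As $2\theta\geq1$ and $e$ is bounded,
\[
 |\Ly-a|^\theta\leq|\Psi-a|^\theta+\left(e^2/(2\delta)\right)^\theta\leq C(p+e)\leq2\sigma CS.\qedhere
\]
\end{proof}

We can now prove the main result. It makes no assumption on the pattern of the graph, and its first two parts make none on the multiplicity of the eigenvalues.

\begin{thm}\label{thm_global}
Let $\varepsilon>0$ and $\tau\in(0,\Lambda]$, let $\nu,\delta,\kappa$ satisfy \eqref{param} and \eqref{kappa}, and let $A_0\in\K$ be arbitrary.
\begin{enumerate}
 \item In Algorithm \ref{alg_ode} the function $\Ly$ is non-increasing and only finitely many restarts occur. After the last start, $(X(t),V(t))$ has finite length and converges to an equilibrium. In particular $A(t)$ converges to some $A_\infty\in\K$.
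 \item Either the path contains a matrix with $F<\tau$, or $A_\infty$ is a stationary point and $F(A_\infty)\leq F(A_0)$. The latter always holds if $\varepsilon<d_k(W)$ and $\tau\leq\min_\K F$.
 \item If the restart test is omitted, the solution still converges. If moreover $g_{k-1}$, $g_k$ and $g_{k+1}$ (whenever defined) are at least $\tau$ on the path, then $A_\infty$ is a stationary point and $F(A_\infty)\leq F(A_0)$.
\end{enumerate}
\end{thm}
\begin{proof}
1. Immediately after a start from $B$ we have
\begin{equation}\label{start}
 \Ly=\Psi(X)\leq\Phi(B,X)=J(B).
\end{equation}
Denote by the superscripts $-$ and $+$ the values just before and just after a restart. The restart test, Lemma \ref{lem_lyap} and \eqref{start} give
\[
 0\leq S^-<\Phi^--J^-\leq\Ly^--\Ly^+ .
\]
Together with Lemma \ref{lem_lyap}, this shows that $\Ly$ is non-increasing. It is bounded below on $\Omega$, so it has a limit $\Ly_\infty$. Put $h=\Ly-\Ly_\infty$. By Lemma \ref{lem_loj}, $h^\theta\leq CS$ for all large $t$. At a sufficiently late restart we would have $S^-<h^-$, hence $h^->0$ and $(h^-)^\theta\leq Ch^-$. This is impossible, since $h\to0$ and $\theta<1$. Restarts take place only at integer times, so there are finitely many.

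If $h$ vanishes at some time after the last start, then $S=0$ from then on and the solution is constant. Otherwise, for almost all large $t$,
\[
 -\frac{d}{dt}h^{1-\theta}\geq(1-\theta)\frac\kappa4\,\frac{S^2}{h^\theta}\geq cS\geq c\left(\|\dot X\|+\|\dot V\|\right).
\]
Therefore the solution has finite length. Its limit $(X_\infty,V_\infty)$ is an equilibrium, as is the limit of any convergent solution of an autonomous ODE.

2. Assume that $F\geq\tau$ on the path. Let the last start be from $B$, with associated pair $X_B$. Consider the segment from $(B,X_B)$ to $(\hA(X_B),X_B)$, followed by the curve $(A(t),X(t))$ and its limit $(A_\infty,X_\infty)$. This is a continuous path in $\K\times\X$. Along it $\Phi\leq J(B)\leq\Lambda$: on the segment by convexity, and afterwards by Lemma \ref{lem_lyap} and \eqref{start}. By \eqref{small_res}, Lemma \ref{lem_exact} applies.

At all large integer times the test fails, that is, $\Phi-J\leq S$. Since $S\to0$, we get $\Phi(A_\infty,X_\infty)\leq J(A_\infty)$. By the first part of Lemma \ref{lem_exact}, $X_\infty$ is associated with $A_\infty$. Proposition \ref{prop_stat} then shows that $A_\infty$ is stationary. In particular $A_\infty\in\Sigma$, and
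\[
 F(A_\infty)=J(A_\infty)=\Phi(A_\infty,X_\infty)\leq\Ly_\infty\leq J(A_0)\leq F(A_0).
\]

3. The proof of convergence is unchanged. At the limiting equilibrium $V=r/\delta$ and $\Gamma=0$, so $\nabla_X\Phi=0$ by \eqref{gradPhi}. We conclude as in part 2, using the second part of Lemma \ref{lem_exact} in place of the first.
\end{proof}

\subsection{Exponential convergence to strong local minima}

We need two lemmas. The first extends the growth condition from $\Sigma$ to $\K$.

\begin{lem}\label{lem_growth}
If $A_\star$ is a strong local minimum with $F(A_\star)>\tau$, then $F(A)\geq J(A)\geq F(A_\star)+c\|A-A_\star\|^2$ for all $A\in\K$ close to $A_\star$.
\end{lem}
\begin{proof}
The function $F$ is positively homogeneous. At $s=1$ and $A=A_\star$, \eqref{homog} gives
\[
 \frac{d}{ds}\|sA-W\|^2=-2\langle W-A_\star,A_\star\rangle<0,\qquad
 \frac{d}{ds}J(sA)=F(A_\star)-\nu\langle W-A_\star,A_\star\rangle>\frac\tau2 .
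\]
Both strict inequalities persist for nearby $(s,A)$. By the first, for $A\in\K$ close to $A_\star$ there is $s\leq1$ with $sA\in\Sigma$, and $s\to1$ as $A\to A_\star$. By the second,
\[
 J(A)\geq F(sA)+\frac\tau2(1-s)\geq F(A_\star)+c\|sA-A_\star\|^2+\frac\tau2(1-s).
\]
It remains to note that $\|A-A_\star\|^2\leq2\|sA-A_\star\|^2+2(1-s)\|A\|^2$.
\end{proof}

The second lemma is a smooth instance of a known relation between quadratic growth and error bounds for semialgebraic functions \cite{DI}. We include a short proof.

\begin{lem}\label{lem_PL}
Let $\psi$ be $C^1$ and semialgebraic near a point $z_\star$ of $\X$ or of $\E$, and suppose that $\psi(z)-\psi(z_\star)\geq\alpha\|z-z_\star\|^2$ there, with $\alpha>0$. Then $\|\nabla\psi(z)\|^2\geq\alpha(\psi(z)-\psi(z_\star))$ near $z_\star$.
\end{lem}
\begin{proof}
We may take $\psi(z_\star)=0$. If the claim fails, the Nash curve selection lemma \cite[Proposition 8.1.13]{BCR} provides a non-constant analytic curve $z(t)$ with $z(0)=z_\star$ and $\|\nabla\psi\|^2<\alpha\psi$ for small $t>0$. Then $\frac{d}{dt}\sqrt\psi\leq\frac12\sqrt\alpha\,\|\dot z\|$. By analyticity, the length of the curve up to time $t$ is $(1+o(1))\|z(t)-z_\star\|$. Hence $\sqrt{\psi(z(t))}\leq(\frac12+o(1))\sqrt\alpha\,\|z(t)-z_\star\|$, a contradiction.
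\end{proof}

\begin{thm}\label{thm_exp}
Assume \eqref{param} and \eqref{kappa}, and let $A_\star$ be a strong local minimum with $F(A_\star)>\tau$; some of its edge weights may be zero. If $A_0\in\K$ is close enough to $A_\star$, then Algorithm \ref{alg_ode} never restarts, and $A(t)\to A_\star$ and $F(A(t))\to F(A_\star)$ exponentially.
\end{thm}
\begin{proof}
Put $F_\star=F(A_\star)$ and let $X_\star$ be associated with $A_\star$; it is unique up to the signs of its columns. By Proposition \ref{prop_stat} and Lemma \ref{lem_reduced} we have $\hV(X_\star)=0$, $\hA(X_\star)=A_\star$ and $\Psi(X_\star)=F_\star$. For $X$ close to $X_\star$ and $A=\hA(X)$, Lemma \ref{lem_exact} applies to a short path from $(A_\star,X_\star)$ to $(A,X)$. With Lemma \ref{lem_growth} and the linearity of $r$ in $A$, it gives
\[
 \Psi(X)-F_\star\geq c\|A-A_\star\|^2+\frac1{4\delta}\|r(A,X)\|^2\geq c\|r(A_\star,X)\|^2 .
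\]
The differential of $r(A_\star,\cdot)$ at $X_\star$ acts as $L(A_\star)-\lambda_{k+1}I$ on $x_\star^\perp$ and as $L(A_\star)-\lambda_kI$ on $y_\star^\perp$. It is injective because both eigenvalues are simple. Thus $\Psi(X)-F_\star\geq c\|X-X_\star\|^2$. From the Lipschitz continuity of $\hV$, Lemma \ref{lem_PL} and \eqref{compare} we obtain, near $(X_\star,0)$,
\begin{equation}\label{sandwich}
 c\left(\|X-X_\star\|^2+\|V\|^2\right)\leq\Ly-F_\star\leq CS^2 .
\end{equation}
In a smaller neighbourhood, Lemmas \ref{lem_lyap} and \ref{lem_growth} give $\Phi-J\leq\Ly-F_\star\leq CS^2\leq S$, so no restart occurs there.

If $A_0$ is close to $A_\star$, the initial value is close to $(X_\star,0)$ for one choice of the signs. The solution stays in the neighbourhood, by the first inequality in \eqref{sandwich} and the monotonicity of $\Ly$. By the second inequality and Lemma \ref{lem_lyap}, $\frac{d}{dt}\Ly\leq-c(\Ly-F_\star)$. Hence $\Ly$ and $(X,V)$ converge exponentially, and so do $A$ and $F(A)$, which are Lipschitz functions of $(X,V)$.
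\end{proof}

\section{A monotone splitting method}

In this section we give a discrete method that needs none of the parameters $\tau,\nu,\delta,\kappa$. It alternates a projected gradient step for $q=F^2/2$ with a compression back to rank 4. Instead of truncating singular values, the compression approximates the non-negative matrix nearest to $W$ that has the same two eigenpairs. It does so by dual gradient ascent (Uzawa's method), with a rescaling that keeps all iterates admissible.

Let $B\in\K$ with $F(B)>0$, and let $X$ be associated with $B$, so that its columns are orthonormal. For $V\in\R^{n\times2}$ define
\begin{equation}\label{defZ}
 Z(V)=\left(W+L^*(\sym(VX^T))\right)_+,\qquad D(V)=\frac12\|Z(V)-W\|^2+\langle V,L(B-Z(V))X\rangle .
\end{equation}
Starting with $V_0=0$, we set $Z_i=Z(V_i)$, $\eta_i=\|L(B-Z_i)X\|$ and
\begin{equation}\label{compress}
 V_{i+1}=s_i\left(V_i+\beta^{-2}L(B-Z_i)X\right),
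\end{equation}
where $s_i\in[0,1]$ is chosen to maximize $D(V_{i+1})$. The matrices $Z_i$ may be far from $B$, and the other eigenvalues may move considerably. Nevertheless the gap remains under control.

\begin{lem}\label{lem_compress}
We have $\sum_i\eta_i^2\leq\beta^2\varepsilon^2$. Moreover, for every $i$:
\begin{enumerate}
 \item $\|Z_i-W\|^2+\|Z_i-B\|^2\leq\|B-W\|^2$, and in particular $Z_i\in\K$;
 \item either $F(Z_i)\leq F(B)+3\eta_i$, or $F\leq2\eta_i$ at some point of the segment from $B$ to $Z_i$.
\end{enumerate}
\end{lem}
\begin{proof}
The matrix $Z(V)$ minimizes $\frac12\|Z-W\|^2+\langle V,L(B-Z)X\rangle$ over the non-negative $Z\in\E$. Hence $D$ is concave, and its gradient $\nabla D(V)=L(B-Z(V))X$ is Lipschitz with constant $\beta^2$. Comparison with $Z=B$ and strong convexity give
\begin{equation}\label{dual}
 D(V)+\tfrac12\|B-Z(V)\|^2\leq\tfrac12\|B-W\|^2\leq\tfrac12\varepsilon^2 .
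\end{equation}
As $s_i=1$ is allowed, $D(V_{i+1})\geq D(V_i)+\eta_i^2/(2\beta^2)$. Since $D(0)=0$, the bound on the sum follows. By the choice of the scaling, $\langle V_i,\nabla D(V_i)\rangle\geq0$ for all $i$. This means $D(V_i)\geq\frac12\|Z_i-W\|^2$, so \eqref{dual} proves part 1.

On the segment from $B$ to $Z_i$ we have $\|r(\cdot,X)\|\leq\eta_i$, and each of $\lambda$ and $\mu$ changes by at most $\eta_i$. If $F>2\eta_i$ on the whole segment, Lemma \ref{lem_temple} applied to $x$ and $y$ gives
\[
 F(Z_i)\leq F(B)+2\eta_i+2\eta_i^2/F(Z_i)\leq F(B)+3\eta_i.\qedhere
\]
\end{proof}

Given $A_j\in\K$ and $X_j$ associated with it, we use the model
\[
 Q_j(B)=q(A_j)+F(A_j)\langle G(X_j),B-A_j\rangle+2\beta^2\|B-A_j\|^2,
\]
whose minimizer on $\K$ is the matrix $B_j$ of Algorithm \ref{alg_split}. For $j\geq1$ the iterate $A_j$ is represented by four vectors through \eqref{defZ}. By Lemma \ref{lem_proj}, $B_j$ needs two more vectors and a scalar.

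\begin{algorithm}
\caption{Splitting method with rank-4 compression}\label{alg_split}
\begin{description}
 \item[Input:] $W$, $k$, $\varepsilon$ and any $A_0\in\K$
 \item[Output:] Admissible matrices $A_1,A_2,\dots$
\end{description}
\begin{algorithmic}[1]
 \For{$j=0,1,\dots$}
  \State Choose $X_j$ associated with $A_j$
  \State Set $B_j=\Pi\big(A_j-\frac{F(A_j)}{4\beta^2}G(X_j)\big)$ and $m_j=Q_j(B_j)$
  \State If $B_j=A_j$ or $F(B_j)=0$, stop at $B_j$
  \State Run \eqref{compress} for $B=B_j$ until $q(Z_i)\leq m_j$, and set $A_{j+1}=Z_i$
 \EndFor
\end{algorithmic}
\end{algorithm}

The path of a run now consists of the iterates $A_j$ and $B_j$ and of the segments from $B_j$ to the matrices $Z_i$ computed from it.

\begin{thm}\label{thm_split}
Let $\varepsilon>0$ and $A_0\in\K$ be arbitrary. In Algorithm \ref{alg_split} the gaps $F(A_j)$ decrease strictly, and after $T$ complete steps
\[
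 \min_{j<T}\|B_j-A_j\|\leq\frac{F(A_0)}{2\beta\sqrt T}.
\]
Suppose that the infimum of $F$ on the path is positive, as is always the case if $\varepsilon<d_k(W)$. Then every compression ends after finitely many steps, and the method either stops at a stationary point or produces a sequence $(A_j)$ that converges to one. If the limit is a strong local minimum, the convergence is R-linear.
\end{thm}
\begin{proof}
Put $a_j=\|B_j-A_j\|$ and $b_j=\|A_{j+1}-B_j\|$. Lemma \ref{lem_upper} and the strong convexity of $Q_j$ give
\begin{equation}\label{descent}
 q(B_j)+\beta^2a_j^2\leq m_j\leq q(A_j)-2\beta^2a_j^2 .
\end{equation}
Since $q(A_{j+1})\leq m_j$, the first two claims follow.

Assume now that $F\geq\gamma>0$ on the path. If the method stops, then $B_j=A_j$, which is condition (i) of Lemma \ref{lem_stat}. If it does not stop at step $j$, then $q(B_j)<m_j$. As $\eta_i\to0$, the second alternative in Lemma \ref{lem_compress} is eventually excluded, and the first shows that the compression ends. It remains to treat an infinite sequence.

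We first show that a large displacement $b_j$ forces a large decrease at the next step. By Lemma \ref{lem_compress}, $b_j\leq\varepsilon$ and $\|A_{j+1}-W\|\leq\varepsilon-b_j^2/(2\varepsilon)$. Let $t=cb_j^2$, with $c$ small and independent of $j$. Then $(1-t)A_{j+1}\in\K$, and
\[
 m_{j+1}\leq Q_{j+1}\big((1-t)A_{j+1}\big)\leq q(A_{j+1})-\gamma^2t+2\Lambda^2t^2\leq m_j-\tfrac12\gamma^2t .
\]
By \eqref{descent} we also have $m_{j+1}\leq m_j-2\beta^2a_{j+1}^2$. Therefore
\begin{equation}\label{suff}
 m_j-m_{j+1}\geq c\,(a_{j+1}+b_j)^2 .
\end{equation}

Next we apply (\L) to the polynomial
\[
 \psi(A,B,N)=\|L(B)-N\|^2-\|L(B-A)\|^2+2\beta^2\|B-A\|^2
\]
on the closed semialgebraic set $\E\times\K\times\mathcal N$. Let $N_j$ be the matrix given by Lemma \ref{lem_upper} for $(A_j,X_j)$. Then $\psi(A_j,\cdot,N_j)=Q_j$, so $\psi$ takes the values $m_j$ on the bounded sequence $(A_j,B_j,N_j)$. The vector $-\nabla Q_j(B_j)$ is normal to $\K$ at $B_j$. The vector $2(L(A_j)-N_j)$ is a Fr\'echet normal to $\mathcal N$ at $N_j$, because $N_j$ is a nearest point. Adding these normals to $\nabla\psi$ produces the subgradient
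\[
 \Big(2L^*(L(B_j-A_j))-4\beta^2(B_j-A_j),\ 0,\ 2L(A_j-B_j)\Big),
\]
whose norm is at most $Ca_j$. With $h_j=m_j-\lim_i m_i>0$ we obtain $h_j^\theta\leq Ca_j$ for large $j$.

The summation argument of \cite{ABS} now applies. By concavity and \eqref{suff},
\[
 h_j^{1-\theta}-h_{j+1}^{1-\theta}\geq(1-\theta)\frac{h_j-h_{j+1}}{h_j^{\theta}}\geq c\,\frac{(a_{j+1}+b_j)^2}{a_j},
\]
and hence $2(a_{j+1}+b_j)\leq a_j+C(h_j^{1-\theta}-h_{j+1}^{1-\theta})$. Summing gives $\sum_j(a_j+b_j)<\infty$, so $A_j$ and $B_j$ converge to the same $A_\star\in\K$, and $F(A_\star)\geq\gamma$. A subsequence of $(X_j)$ converges to some $X_\star$ associated with $A_\star$. Passing to the limit in the definition of $B_j$ gives condition (i) of Lemma \ref{lem_stat}, so $A_\star$ is stationary.

Finally, let $A_\star$ be a strong local minimum, so that $q$ is analytic near $A_\star$ in $\E$. There we define
\[
 m(A)=\min_{B\in\K}\left\{q(A)+\langle\nabla q(A),B-A\rangle+2\beta^2\|B-A\|^2\right\},
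\]
with minimizer $B(A)$. The map $B(\cdot)$ is continuous, $B(A_\star)=A_\star$ and $m(A_j)=m_j$. The function $m$ is semialgebraic and, by Danskin's theorem, of class $C^1$ with $\nabla m(A)=(\nabla^2q(A)-4\beta^2I)(B(A)-A)$. Lemma \ref{lem_upper}, and Lemma \ref{lem_growth} with any $\tau<F(A_\star)$, give
\[
 m(A)\geq q(B(A))+\beta^2\|B(A)-A\|^2\geq m(A_\star)+c\|A-A_\star\|^2 .
\]
By Lemma \ref{lem_PL} and \eqref{suff}, $h_j\leq Ca_j^2\leq C(h_{j-1}-h_j)$ for large $j$. Thus $h_j$ decays geometrically, and so does $\|A_j-A_\star\|^2\leq Ch_j$.
\end{proof}

\end{document}
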